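# The Winding Number Sets the Cost of Noisy Phase Retrieval for Schwarz Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schwarz object is an array with one dominant entry, whose position is the multi-winding number of its Z-transform. We determine how the cost of fitting such an object to noisy Fourier magnitudes depends on that position, in every dimension $d\ge2$. Let $\kappa$ be the smallest axis-parallel cross-section of the overlap between the support box and its reflection through the dominant entry. We give a deterministic algorithm that fits arbitrary data within an absolute constant factor of the best Schwarz object, plus a tolerance $\epsilon$, in time $\exp(\kappa\,\mathrm{polylog}(M/\epsilon))$ for $M$ measurements. Under the Exponential Time Hypothesis, the exponent is optimal up to logarithmic factors, however bright the entry is. For an image, the cost is therefore exponential in the distance from the bright pixel to the boundary. The method also fits unrestricted objects of size $N$ in time $\exp(\tilde O(N^{1-1/d}))$, which is optimal in the same sense.

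## 1. Introduction

### 1.1 Problem Introduction

A diffraction experiment records the magnitude of a Fourier transform and loses its phase. One of the oldest aids to recovering the phase is a bright point in the object. Brabec, Trajtenberg-Mills, Daniel and Englund [1] formalized this situation. Let $\mathbf x\in\mathbb C^{\mathbf n}$ have Z-transform $X(\mathbf z)=\sum_{\mathbf 0\le\mathbf l<\mathbf n}x_{\mathbf l}\mathbf z^{\mathbf l}$, and put

$$\mathbb S_{\mathbf w}(\rho)=\{\mathbf x:\ |X(\mathbf z)-x_{\mathbf w}\mathbf z^{\mathbf w}|\le\rho|x_{\mathbf w}|\ \text{ on }\mathbb T^d\}.$$

Their *Schwarz objects* form the set $\mathbb S_{\mathbf w}=\mathbb S_{\mathbf w}(1/2)$. The position $\mathbf w$ is the multi-winding number of $X$. The theory in [1] allows any position, while the experiments use $(0,0)$ and $(1,1)$. We ask what it costs to move the bright point into the object.

Given measured magnitudes $b\ge0$ on an oversampled grid, let $R(\mathbf x)=\big\||X|-b\big\|$ be the root-mean-square residual. We study the task

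$$\text{find }\hat{\mathbf x}\in\mathbb C^{\mathbf n}\quad\text{with}\quad R(\hat{\mathbf x})\le C_0\inf_{\mathbf x\in\mathbb S_{\mathbf w}}R(\mathbf x)+\epsilon\|b\|.\tag{PR}$$

The output must respect the support, but need not be a Schwarz object.

We measure the residual because Schwarz objects need not be determined by their magnitudes. For example, with $j^2=-1$, the two functions $(1+\frac j8\cos\theta_1)(1\pm\frac j8\cos\theta_2)$ have the same modulus. If the data come from a Schwarz object with noise of norm $\delta$, then (PR) reproduces its magnitudes to within $(C_0+1)\delta+\epsilon\|b\|$. Any stability estimate for that object then bounds the reconstruction error.

The answer involves the quantities

$$k_i=\min(w_i,\,n_i-1-w_i),\qquad K=\prod_{i=1}^d(2k_i+1),\qquad \kappa=\frac{K}{\max_i(2k_i+1)}.$$

The support box and its reflection through $\mathbf w$ overlap in a box of volume $K$ and smallest cross-section $\kappa$. We show that the cost of (PR) is exponential in $\kappa$, up to logarithmic factors in the exponent.

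### 1.2 Performance Criteria and Prior Art

We compare methods by three criteria.

- **C1: Generality.** Which objects and reference positions are allowed?
- **C2: Noise tolerance.** Is there a guarantee for every such object and arbitrary noise?
- **C3: Cost.** How many operations does that guarantee require?

| Method | C1 | C2 | C3 |
|---|---|---|---|
| Factorization [3, 4] | no reference needed | no | exact data only |
| Semidefinite programming [5] | $d=1$ | yes | polynomial |
| Holography [6] | known, separated reference | yes | polynomial |
| Fast Phase Retrieval [1] | any $\mathbf w$ | numerical evidence | $\tilde O(N\log N)$, stated for exact data |
| Exhaustive search | all objects | yes | $\exp\tilde O(N)$ |
| This work | any $\mathbf w$ | yes | $\exp\tilde O(\kappa)$ |
| This work | all objects | yes | $\exp\tilde O(N^{1-1/d})$ |

Fienup [7] relaxed holographic separation for particular support shapes. Yagle and Bell [8] reduced minimum-phase and certain nonminimum-phase problems to linear systems. We know of no earlier algorithm that solves (PR) in time $2^{o(N)}$ for all positions.

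Known hardness results concern other models: one-dimensional signals with a prescribed entry at exponentially fine precision [9], other measurement systems [10], and undersampled polynomial interpolation [11]. The survey [2, Section 3] asks for measures of how difficult an object is to retrieve. For Schwarz objects, $\kappa$ is such a measure in the worst case.

We use none of the theorems of [1]. Its correctness theorem concerns exact data. Our lower bound shows that no polynomial-time version of it can tolerate noise in the sense of (PR) at all positions, unless P = NP.

Several of our tools have precedents. For $\mathbf w=\mathbf 0$, Section 3 reduces to the Yule–Walker equations, and it is close in spirit to [8]. Angles between vector-valued kernel spaces appear in tangential interpolation [12]. Our recursion follows nested dissection and operator-adapted wavelets [13, 14]. The lower bound uses zero sheets [4], ambiguities caused by approximate factorization [15], and grid embeddings like those of [16].

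### 1.3 Paper Organization

Section 2 presents the algorithm and states the theorems. Section 3 confines each slice of a solution to a small subspace. Section 4 joins the slices. Section 5 proves the lower bound.

### 1.4 Mathematical Notation

Inequalities between multi-indices hold entrywise. Let $\mu_m$ be the set of $m$-th roots of unity. Data live on $G=\prod_i\mu_{m_i}$ with $\mathbf m\ge2\mathbf n$. We put $N=\prod n_i$ and $M=\prod m_i$.

The norm $\|\cdot\|$ is the root mean square over the relevant grid, and $\|\cdot\|_\infty$ is the supremum over the torus. For trigonometric polynomials with frequencies $|\mathbf l|<\mathbf n$, all grids with at least $2n_i$ points on axis $i$ give the same norm. The space of Z-transforms of objects is $\mathcal P$.

Implied constants may depend on $d$. Operation counts refer to real arithmetic; Remark 4.4 treats bit operations. Reflecting and permuting axes only permutes the data, so we assume

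$$\mathbf w=\mathbf k,\qquad k_1\le\dots\le k_d.$$

## 2. The Slice-and-Bisect Algorithm

### 2.1 Mathematical Motivation

Write $X=x_{\mathbf w}\mathbf z^{\mathbf w}(1+f)$. To first order the data give $\operatorname{Re}f$, which superposes the image and its twin. This leaves about $K$ unknowns, one for each point of their overlap.

Now fix $z_d=t$. The slice $X(\cdot,t)$ again has a dominant monomial, and it has only about $\kappa$ such unknowns. The identity $X/|X|^2=1/\overline X$ turns this count into a linear statement: the slice lies near a computable subspace $V_t$ of small dimension.

It remains to choose one vector from each $V_t$ so that the magnitudes fit and the result is band-limited in $t$. The band limit couples all slices, and the spaces $V_t$ may point in unrelated directions of a very large space. We prove that two disjoint arcs of slices nevertheless interact strongly in only $\tilde O(\kappa)$ directions. We enumerate the coordinates in those directions and recurse on the two arcs.

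### 2.2 Algorithm Description

The first routine works in any number of variables.

**Algorithm 1 (Toeplitz Subspace).** Input: $b,\mathbf n,\mathbf w$ and an integer $L\ge1$.

1. Clip $b$ to $[\frac14,2]$, square it, and discard its DFT coefficients outside $|\mathbf l|<\mathbf n$.
2. Evaluate the result on the grid $G'$ with $(L+2)n_i$ points on axis $i$. Clip it to $[\frac1{16},4]$ and call it $v$.
3. Define $Tp=\Pi(p/v)$ on $\mathcal P$, where $\Pi$ is the orthogonal projection of $L^2(G')$ onto $\mathcal P$.
4. Return $T^{-1}\mathcal D$, where $\mathcal D=\operatorname{span}\{\mathbf z^{\mathbf l}\in\mathcal P:\mathbf l\le L\mathbf w\}$.

**Algorithm 2 (Slice and Bisect).** Input: $b\ne0,\mathbf n,\mathbf w,\epsilon$.

1. Scale so that $\|b\|=1$, and set $L=\lceil2\log(300M/\epsilon)\rceil$.
2. For each $t\in\mu_{m_d}$, apply Algorithm 1 to $b(\cdot,t)$ in the first $d-1$ variables. Call the result $V_t$.
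3. Build the quadratic form $H$ of Lemma 4.2 and the spaces $W_J$ of Lemma 4.3, indexed by a binary tree of arcs $J$.
4. Let $\mathcal N_J\ni0$ be a lattice $e^{-2L}$-net of the ball of radius $6e^{2L}$ in $W_J$.
5. By recursion on the tree, minimize over all choices $g_J\in\mathcal N_J$ the objective
$$\Psi=\big\||g|-b\big\|^2+\sum_JH(g_J),\qquad g=\sum_Jg_J.$$
6. Project $g$ onto $\mathcal P$, undo the scaling, and return the coefficients.

If $\mathbf w$ is unknown, run the algorithm at every position whose cross-section is at most a given $\kappa$, and keep the smallest residual. The extra factor $N$ does not change the bound in Theorem 2.1.

### 2.3 Correctness and Optimality

**Theorem 2.1 (Upper Bound).** *Let $d\ge2$ and $0<\epsilon\le\frac12$. For all data and all $\mathbf w$, Algorithm 2 solves (PR) with $C_0=2^{15}$ in*

$$\exp\!\big(O(\kappa\log^{d+8}(M/\epsilon))\big)$$

*operations. With $\mathbb S_{\mathbf w}$ replaced by $\mathbb C^{\mathbf n}$, the same guarantee is achievable in $\exp(O(N^{1-1/d}\log^9(M/\epsilon)))$ operations.*

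*Proof.* See Section 4. ∎

**Theorem 2.2 (Bright Point Near a Corner).** *For $0<\epsilon\le\frac12$, problem (PR) with $C_0=2^{15}$ can also be solved in $\exp(O(K\log^{d+1}(1/\epsilon)))\,M\log M$ operations.*

*Proof.* See Section 3. ∎

In NAE-3SAT, each clause consists of literals of three distinct variables and requires that they are not all equal. The size $S$ of a formula is its number of variables plus clauses. The problem is NP-complete. By sparsification [17] and the standard linear-size reduction from 3SAT, the Exponential Time Hypothesis (ETH) excludes algorithms with time $2^{o(S)}$.

**Theorem 2.3 (Lower Bound at Every Position).** *Fix $d\ge2$, $0<\rho\le\frac12$ and $A\ge3$. Let $\mathbf n,\mathbf w$ be arbitrary, with $N$ sufficiently large. From an NAE-3SAT formula of size $1\le S\le\kappa/\log^{3d}N$, one can compute in time polynomial in $N$ rational data $\frac12\le b\le2$ on the grid $\mathbf m=2\mathbf n$ such that:*

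1. *if the formula is satisfiable, some $\mathbf x\in\mathbb S_{\mathbf w}(\rho)$ has $R(\mathbf x)\le N^{-A}$;*
2. *otherwise, every $\mathbf x\in\mathbb C^{\mathbf n}$ has $R(\mathbf x)\ge N^{-2}$.*

*Proof.* See Section 5. ∎

**Corollary 2.4 (The Exact Exponent).** *Fix rationals $0\le\alpha_1\le\dots\le\alpha_d\le1$ and put $\alpha=\alpha_1+\dots+\alpha_{d-1}$. Let $n_i=n$, $m_i=2n$, $w_i=\lfloor(n^{\alpha_i}-1)/2\rfloor$ and $\epsilon=N^{-3}$. Then (PR) is solvable in time $\exp(n^\alpha\,\mathrm{polylog}\,n)$.*

*If $\alpha>0$, it is NP-hard, and under ETH it is not solvable in time $\exp(n^{\alpha-\delta})$ for any $\delta>0$. Both lower bounds persist if $C_0$ is any fixed power of $N$ and $\mathbb S_{\mathbf w}$ is replaced by $\mathbb S_{\mathbf w}(\rho)$.*

*Proof.* Here $\kappa=\Theta(n^\alpha)$, so Theorem 2.1 gives the upper bound. Given a formula of size $S$, choose $n=S^{1/\alpha+o(1)}$ so that Theorem 2.3 applies, and choose $A$ with $C_0N^{-A}\le N^{-3}$. A solution of (PR) has residual at most $3N^{-3}$ if the formula is satisfiable, and at least $N^{-2}$ otherwise. ∎

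For an image, a bright pixel at distance $n^\alpha$ from the boundary thus costs $\exp(n^{\alpha+o(1)})$. For a cube, the cost is quasi-polynomial on an edge, $\exp(n^{1+o(1)})$ at the center of a face, and $\exp(n^{2+o(1)})$ at the center. Taking every $\alpha_i=1$ shows that the exponent $1-1/d$ for unrestricted objects is optimal.

## 3. Toeplitz Subspace Error Bound

Call $X\in\mathcal P$ *admissible* if $X=\lambda\mathbf z^{\mathbf w}(1+f)$ with $\|f\|_\infty\le\frac12$ and $\frac12\le|\lambda|\le\frac54$. Then $\frac14\le|X|\le2$ on the torus. We do not require $f$ to have mean zero, so slices of admissible polynomials are admissible.

If $\|b\|=1$, $\mathbf x\in\mathbb S_{\mathbf w}$ and $R(\mathbf x)\le\frac14$, then $X$ is admissible. Indeed, $\frac34\le\|X\|\le\frac54$ and $|x_{\mathbf w}|\le\|X\|\le\frac32|x_{\mathbf w}|$.

**Lemma 3.1.** *In Algorithm 1, $\frac14\le T\le16$ and $\dim\mathcal D\le\prod_i(Lw_i+1)$. For every admissible $X$ there is $p\in\mathcal D$ with $\|p\|\le4$ and*

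$$\|X-T^{-1}p\|\le2^{10}\big\||X|-b\big\|+2^{4-L}.$$

*Proof.* The first two claims follow from the definitions. Put $R=\||X|-b\|$. Clipping and frequency truncation are nonexpansive and fix the true values. Squaring is $4$-Lipschitz on $[\frac14,2]$. Hence $\|v-|X|^2\|\le4R$ on $G'$. Since $v|X|\ge\frac1{64}$,

$$\|X/v-1/\overline X\|\le256R.$$

The truncated geometric series

$$Y=\bar\lambda^{-1}\mathbf z^{\mathbf w}\sum_{a=0}^{L-1}(-\bar f)^a$$

satisfies $\|Y\|_\infty\le4$ and $\|Y-1/\overline X\|_\infty\le2^{2-L}$.

On axis $i$, the frequencies of $\bar f$ lie in $(-n_i,w_i]$, so those of $Y$ lie in $[-(L-1)n_i,Lw_i]$. Such a frequency is congruent modulo $(L+2)n_i$ to an element of $[0,n_i)$ only if it equals that element. Therefore $p=\Pi Y\in\mathcal D$. Finally, $\|TX-p\|\le256R+2^{2-L}$ and $\|T^{-1}\|\le4$. ∎

*Proof of Theorem 2.2.* Scale so that $\|b\|=1$. Use Algorithm 1 in all $d$ variables with $L=\lceil\log_2(64/\epsilon)\rceil$, so that $\dim\mathcal D\le KL^d$. The ball of radius $4$ in $\mathcal D$ has a lattice $\epsilon/16$-net with $\exp(O(KL^{d+1}))$ points.

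For each net point $p$, compute $T^{-1}p$ to accuracy $\epsilon/4$ by $O(L)$ Richardson iterations, each using FFTs on $G'$. Return the candidate of least residual, including zero as a candidate. If $\mathbf x\in\mathbb S_{\mathbf w}$ has $R(\mathbf x)\le\frac14$, Lemma 3.1 gives a candidate within $2^{10}R(\mathbf x)+\epsilon$ of $X$. If $R(\mathbf x)>\frac14$, the zero candidate has residual $1<4R(\mathbf x)$. ∎

## 4. Decoupling the Slices by Blaschke Products

Write $m=m_d$ and $n=n_d$. Let $E$ be the space of Z-transforms in the first $d-1$ variables. Let $V_t\subset E$, for $t\in\mu_m$, be arbitrary subspaces of dimension at most $q$. For $J\subset\mu_m$, let $\mathcal V_J$ consist of the functions $g:\mu_m\to E$ that satisfy $g(t)\in V_t$ and vanish off $J$. We also view $g$ as a function on $G$.

Put $\hat g(l)=\frac1m\sum_tg(t)t^{-l}$, which is $m$-periodic in $l$. Let $Q$ be the projection onto the forbidden frequencies $n,\dots,m-1$. Then $g-Qg$ is the projection of $g$ onto $\mathcal P$.

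### 4.1 A Determinant Bound

For $a\in\mathbb Z$ and $0<r<1$, define the positive definite forms

$$H_a^\pm(g)=\sum_{l\ge0}r^{2l}\|\hat g(a\pm l)\|^2.$$

We use the same symbols for the associated inner products. The essential feature of the next bound is that it does not involve $\dim E$.

**Lemma 4.1.** *Let $I,J\subset\mu_m$ be disjoint, let $0<\eta<1$, and put*

$$\mathcal I=\sum_{t\in I}\sum_{t'\in J}\log\Big(1+\frac{(r^{-1}-r)^2}{|t-t'|^2}\Big).$$

*For each form $H_a^\pm$ there is a subspace $U\subset\mathcal V_I$ of codimension at most $q\mathcal I/\eta^2$ such that*

$$|H_a^\pm(g,g')|\le\eta\,H_a^\pm(g)^{1/2}H_a^\pm(g')^{1/2}\qquad(g\in U,\ g'\in\mathcal V_J).$$

*Proof.* We treat the plus sign; for the other, replace $t$ by $\bar t$. The map

$$\Phi g(\xi)=\sum_{l\ge0}r^l\hat g(a+l)\xi^l=\frac1m\sum_t\frac{t^{-a}g(t)}{1-r\bar t\xi}$$

is an isometry from the norm defined by $H_a^+$ into the $E$-valued Hardy space of the disc.

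Let $B$ be the scalar Blaschke product with zeros $rt'$, $t'\in J$. The adjoint $M_B^*$ of multiplication by $B$ is a contraction. It multiplies each kernel $e/(1-r\bar t\xi)$, $e\in E$, by $\overline{B(rt)}$. Thus it annihilates $\Phi\mathcal V_J$ and maps $\Phi\mathcal V_I$ to itself. Its restriction $A$ to $\Phi\mathcal V_I$ satisfies

$$\det(A^*A)=\prod_{t\in I}|B(rt)|^{2\dim V_t}\ge e^{-q\mathcal I}.$$

Here we used $|1-r^2\bar t't|^2=r^2|t-t'|^2+(1-r^2)^2$.

All eigenvalues of $A^*A$ lie in $(0,1]$, so at most $q\mathcal I/\eta^2$ of them are below $1-\eta^2$. Let $\Phi U$ be the span of the remaining eigenvectors. If $u\in\Phi U$ has orthogonal projection $u_0$ onto $\ker M_B^*$, then

$$(1-\eta^2)\|u\|^2\le\|M_B^*u\|^2\le\|u\|^2-\|u_0\|^2.$$

Hence $\|u_0\|\le\eta\|u\|$. Since $\Phi\mathcal V_J\subset\ker M_B^*$, the claim follows. ∎

A suitable $U$ can be computed in polynomial time by diagonalizing the Hermitian form $\|Au\|^2-(1-\eta^2)\|u\|^2$ by congruence and dropping the negative directions.

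### 4.2 A Penalty for the Support Constraint

Let $L$ be as in Algorithm 2, and put $\eta=1/(2L)$.

**Lemma 4.2.** *There is an explicit form $H$ with*

$$e^{-4L}\|g\|^2\le H(g)\le4\|g\|^2,\qquad\tfrac13\|Qg\|^2\le H(g)\le4\|Qg\|^2+4e^{-L}\|g\|^2.\tag{4.1}$$

*For any disjoint arcs $I,J$, there is a subspace $U_{I,J}\subset\mathcal V_I$ of codimension at most $q'=O(qL^6)$ such that*

$$(1-\eta)\big(H(g)+H(g')\big)\le H(g+g')\le(1+\eta)\big(H(g)+H(g')\big)\tag{4.2}$$

*for all $g\in U_{I,J}$ and $g'\in\mathcal V_J$.*

*Proof.* Put $\tau=(m-n)/(2L)$ and $r=e^{-1/(2\tau)}$. Define

$$H=\sum_u\big(H^+_{n+u}+H^-_{m-1-u}\big),$$

where $u$ runs over the multiples of $\lceil\tau\rceil$ in $[0,(m-n-1)/2]$. There are at most $2L$ summands. Write $H(g)=\sum_{l=0}^{m-1}\omega_l\|\hat g(l)\|^2$.

The starting points $n+u+m\mathbb Z$ are $\tau$-separated. If the nearest one at or below $l$ is at distance $\Delta$, the plus forms contribute between $e^{-\Delta/\tau}$ and $2e^{-\Delta/\tau}$ to $\omega_l$. We have:

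- $\Delta<m\le4L\tau$ for every $l$;
- $\Delta\ge L\tau$ for $0\le l<n$;
- $\Delta<\tau$ on the first half of the forbidden band.

The minus forms behave symmetrically and cover the second half. This proves (4.1).

If $m<2L$, take $U_{I,J}=0$. Otherwise $r^{-1}-r\le2\sinh(2L/m)\le5L/m$. Roots of unity at cyclic distance $\Delta$ satisfy $|t-t'|\ge4\Delta/m$. Because $I$ is an arc, at most $2\Delta$ pairs in $I\times J$ have that distance. Hence

$$\mathcal I\le\sum_{\Delta=1}^{m}2\Delta\cdot\frac{2L^2}{\Delta^2}=O(L^3).$$

Intersect the subspaces from Lemma 4.1 over all summands of $H$. The codimension is $O(L\cdot qL^3\eta^{-2})=O(qL^6)$. Cauchy–Schwarz gives $|H(g,g')|\le\eta H(g)^{1/2}H(g')^{1/2}$, which implies (4.2). ∎

### 4.3 The Recursion

Bisect $\mu_m$ repeatedly into arcs until they are single points. The resulting tree has fewer than $2m$ nodes and depth at most $L$.

**Lemma 4.3.** *One can compute in polynomial time subspaces $W_J\subset\mathcal V_J$ of dimension $O(qL^7)$ such that $\mathcal V_{\mu_m}=\bigoplus_JW_J$ and*

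$$\tfrac12\sum_JH(g_J)\le H\Big(\sum_Jg_J\Big)\le2\sum_JH(g_J)\qquad(g_J\in W_J).\tag{4.3}$$

*Proof.* At the root put $Z_{\mu_m}=\mathcal V_{\mu_m}$. For a node $J$ with children $J',J''$, put

$$Z_{J'}=Z_J\cap U_{J',J''},\qquad Z_{J''}=Z_J\cap\mathcal V_{J''}.$$

Let $W_J$ be the $H$-orthogonal complement of $Z_{J'}\oplus Z_{J''}$ in $Z_J$. At a leaf put $W_J=Z_J$.

The codimension of $Z_J$ in $\mathcal V_J$ grows by at most $q'$ per level. Thus $\dim W_J\le2Lq'$ at internal nodes, and $\dim W_J\le q$ at leaves.

Each $g\in Z_J$ splits uniquely as $g_J+g'+g''$ with $g_J\in W_J$, $g'\in Z_{J'}$ and $g''\in Z_{J''}$. Moreover $H(g)=H(g_J)+H(g'+g'')$. Apply (4.2) and induct on the height, using $(1-\eta)^L\ge\frac12$ and $(1+\eta)^L\le2$. ∎

*Proof of Theorem 2.1.* **Cost.** The value $g(t)$ depends only on the choices $g_J$ with $t\in J$. Once the choices at a node and its ancestors are fixed, the two subtrees below it can therefore be optimized independently. Each net has $\exp(O(qL^8))$ points. The recursion makes at most

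$$(2\max_J|\mathcal N_J|)^{L+1}=\exp(O(qL^9))$$

evaluations, each of polynomial cost. Lemma 3.1 gives $q\le\kappa L^{d-1}$.

**Accuracy.** By (4.1) and (4.3), the output satisfies

$$R(\hat{\mathbf x})\le\big\||g|-b\big\|+\|Qg\|\le(1+\sqrt6)\Psi^{1/2}\le4\Psi^{1/2}.\tag{4.4}$$

Let $\mathbf x\in\mathbb S_{\mathbf w}$ and $R=R(\mathbf x)$. The zero choice has $\Psi=1$, which settles the case $R>\frac14$.

Otherwise all slices of $X$ are admissible. Let $g(t)$ now be the orthogonal projection of $X(\cdot,t)$ onto $V_t$. Then $\|g\|\le2$. Lemma 3.1 and Minkowski's inequality give

$$\Delta:=\|g-X\|\le2^{10}R+2^{4-L}.$$

Since $QX=0$, the components of $g$ satisfy $\sum_JH(g_J)\le8\Delta^2+32e^{-L}$. Also $H(g_J)\le2H(g)\le32$, so $\|g_J\|\le6e^{2L}$.

Rounding every component to its net changes $\Psi^{1/2}$ by at most $6me^{-2L}\le3e^{-L}$. Hence

$$\min\Psi^{1/2}\le R+4\Delta+9e^{-L/2}.$$

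By (4.4), $R(\hat{\mathbf x})\le2^{15}R+300e^{-L/2}\le2^{15}R+\epsilon$.

**Unrestricted objects.** Slice along the longest axis and take $V_t=E$, so that $q\le N^{1-1/d}$. A minimizer of $R$ has $R\le1$ and therefore $\|X\|\le2$. The same argument applies with $\Delta=0$. ∎

**Remark 4.4.** For rational data, the bounds of Theorem 2.1 also hold for bit operations, up to a polynomial factor in the input length. The operator $T$ and the forms $H_a^\pm$ have condition number $e^{O(L)}$. Thus $V_t$, $H$ and $U_{I,J}$ can be computed approximately and rounded to rationals of polynomial length, with (4.2) holding for $1.1\eta$. This still gives (4.3). The spaces $Z_J$ and $W_J$ then follow by exact rational linear algebra.

## 5. Hardness at Every Winding Number

We encode Boolean values as choices between a factor of $X$ and its conjugate. The factors vary slowly over the torus and act as wires. Two wires may exchange values where their factors coincide up to conjugation, and this implements a clause.

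In this section constants may depend on $d,\rho,A$. Limits are taken as $N\to\infty$, uniformly over all instances.

### 5.1 Wiring a Formula

Put $\Lambda=\lceil\log^3N\rceil$ and $\sigma_i=\lfloor k_i/(4\Lambda)\rfloor$. Call axis $i$ *active* if $\sigma_i\ge1$. Let $\Sigma$ be the product of the sets $\{1,\dots,\sigma_i\}$ over active $i<d$. Since $\max(\sigma_i,1)\ge(2k_i+1)/(16\Lambda)$,

$$|\Sigma|\ge\kappa/(16\Lambda)^{d-1}\ge cS\log^3N.$$

For large $N$, axes $d-1$ and $d$ are therefore active, and $\Sigma$ has at least $S$ points with all coordinates odd.

Our data will not depend on inactive variables. When examining a candidate solution, we set those variables to $1$. We may thus write the construction as though all axes were active, keeping the value of $N$.

Let $\Gamma=\Sigma\times\{-\sigma_d,\dots,\sigma_d\}$. Give each variable and each clause its own *terminal* $(p,0)\in\Gamma$, where $p$ has odd coordinates. Each variable $v$ has a lower wire $v^-$ and an upper wire $v^+$. Each clause has one further upper wire $e$. A wire $\gamma$ carries a label $a_\gamma$ at each of its terminals:

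- At the terminal of $v$, put $a_{v^-}=a_{v^+}=1$.
- At the terminal of a clause with $\pm1$-valued literals $\varepsilon_1v_1,\varepsilon_2v_2,\varepsilon_3v_3$, put $a_{v_1^-}=\varepsilon_1$, $a_{v_2^-}=\varepsilon_2$, $a_{v_3^+}=-\varepsilon_3$ and $a_e=1$.

Call signs $s_\gamma=\pm1$ *balanced* if, at every terminal, the lower and upper wires give the same multiset $\{s_\gamma a_\gamma\}$. At a variable this says that its two wires agree. At a clause it can be arranged exactly when the negation of the third literal equals one of the first two. Hence balanced signs exist if and only if the formula is satisfiable.

**Lemma 5.1.** *In polynomial time one can assign to each upper wire a connected set $\Omega_\gamma\subset\Sigma\times\{1,\dots,\sigma_d\}$ that contains the points directly above its terminals, so that no point lies in more than $D=12d$ sets. The same holds for the lower wires below the terminals.*

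*Proof.* Join the terminals of each wire in a directed cycle. The resulting multigraph on $\Sigma$ has in-degrees and out-degrees at most two. By König's edge-coloring theorem, its arcs are covered by two permutations.

Every permutation of a product of $d-1$ finite sets is a composition of $2d-3$ permutations that each change a single coordinate. This standard routing fact [18] follows by applying König's theorem recursively, and the factors are computable in polynomial time.

For a factor $\pi$ that changes coordinate $i$, route along straight segments

$$(p,1)\to(p,p_i)\to(\pi p,p_i)\to(\pi p,1).$$

This fits because $\sigma_i\le\sigma_d$, and each point lies on at most three routes. Concatenate the routes, and let $\Omega_\gamma$ be the union of those for the arcs of $\gamma$. Each point is used at most $6(2d-3)\le D$ times. ∎

At each point $p$ with $p_d\ne0$, number the sets containing $p$ by $1,2,\dots$, and let $a_\gamma(p)$ be the number given to $\Omega_\gamma$. All labels not yet defined are zero.

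### 5.2 Constructing the Data

Fix an even, efficiently computable bump function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac34,\infty)$. We require $\chi(x)+\chi(1-x)=1$ on $[0,1]$ and the Gevrey bounds $|\chi^{(h)}|\le C^{h+1}(h!)^2$. The usual construction from $e^{-1/x}$ has these properties.

Write $z_i=e^{j\theta_i}$ with $|\theta_i|\le\pi$. Put $D'=2^dD$ and $\nu_i=\lfloor k_i/(4D')\rfloor$. We use slow and fast coordinates

$$u_i=2\sigma_i\theta_i/\pi,\qquad\mathbf t(\theta)=(\nu_{d-1}\theta_{d-1},\ \nu_d\theta_d).$$

Let $\iota(p)$ be $1$ or $j$ according as $\sum_ip_i$ is even or odd. For a small constant $\eta>0$, define

$$c_\gamma(u)=\eta\sum_{p\in\Gamma}\iota(p)a_\gamma(p)\prod_i\chi(u_i-p_i).$$

Then $|c_\gamma|\le\eta D\le1$, and locally at most $D'$ of these functions are nonzero.

For signs $s$, let $\mathbf c_s(u)$ be the multiset of nonzero values $s_\gamma c_\gamma(u)$, padded with zeros to size $D'$. Here we use only the lower wires when $u_d\le0$, and only the upper wires when $u_d>0$. For $c\in\mathbb C$ and a multiset $\mathbf c$, define entire functions on $\mathbb C^2$ by

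$$\pi_c(\mathbf t)=1+\tfrac j2\big[c(e^{jt_1}+e^{jt_2})+\bar c(e^{-jt_1}+e^{-jt_2})\big],\qquad\pi_{\mathbf c}=\prod_{c\in\mathbf c}\pi_c.$$

On $\mathbb R^2$ we have $\overline{\pi_c}=\pi_{-c}$. Put

$$P_s(\theta)=\pi_{\mathbf c_s(u)}(\mathbf t(\theta)),\qquad y_0=|P_s|^2.$$

The function $y_0$ does not depend on $s$.

**Lemma 5.2.** *Truncating $y_0$ to frequencies $|\mathbf l|\le\mathbf k$ changes it uniformly by $N^{-\omega(1)}$. The same holds for $P_s$ if $s$ is balanced.*

*Proof.* Both functions equal $1$ near the boundary of $[-\pi,\pi]^d$. In the slab $|u_d|\le\frac14$ only terminals contribute, and their bumps have disjoint supports. There the lower and upper formulas for $y_0$ agree. If $s$ is balanced, the two formulas for $P_s$ agree as well.

Each function therefore has the form

$$\sum_{\boldsymbol\omega\in\mathbb Z^2,\ |\boldsymbol\omega|_\infty\le2D'}A_{\boldsymbol\omega}(u)e^{j\boldsymbol\omega\cdot\mathbf t(\theta)},\qquad|\partial_{u_i}^hA_{\boldsymbol\omega}|\le C^{h+1}(h!)^2,\tag{5.1}$$

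with smooth periodic amplitudes. Integration by parts bounds the Fourier coefficient of an amplitude at $\mathbf l$ by $C\exp(-c\max_i(\Lambda|l_i|/k_i)^{1/2})$. The carriers have frequency at most $k_i/2$ on axis $i$. The discarded coefficients thus have total modulus $O(Ne^{-c'\sqrt\Lambda})=N^{-\omega(1)}$. ∎

When $n_i$ is much larger than $k_i$, we fill the unused support with one more factor. Fix a rational $\beta$ with $0<\beta\le\rho/4$. For $i\in\{d-1,d\}$, put

$$F_i=\begin{cases}1+\beta z_i^{\,n_i-2k_i-1}&\text{if }n_i\ge4k_i+2,\\1&\text{otherwise,}\end{cases}\qquad F=F_{d-1}F_d.$$

The data are the samples of $|F|\sqrt{y_0}$, rounded to accuracy $N^{-A-1}$.

Let $y_1$ be the truncation of $y_0$ from Lemma 5.2. Choose $\eta$ so small that $\|P_s-1\|_\infty\le\beta^2/8$ for all $s$. Then $\frac12\le b\le2$ and $\|y_1-1\|_\infty\le\beta^2/2$ for large $N$.

*Proof of Theorem 2.3(1).* Take balanced signs, let $\tilde P$ be the truncation of $P_s$, and put $X=\mathbf z^{\mathbf w}F\tilde P$. Then $X\in\mathcal P$, and $R\le N^{-A}$ by Lemma 5.2.

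The function $F$ has mean $1$, with $\|F-1\|_\infty\le2\beta+\beta^2$ and $\|F\tilde P-F\|_\infty\le\beta^2$. Hence $|x_{\mathbf w}-1|\le\beta^2$ and

$$\|F\tilde P-x_{\mathbf w}\|_\infty\le2\beta+3\beta^2\le\rho|x_{\mathbf w}|.\qquad∎$$

### 5.3 Removing the Filling Factor

**Lemma 5.3.** *Let $F(z)=1+\beta z^h$ with $n/2\le h<n$. Let $y(z,\mathbf z')$ be a real trigonometric polynomial of degree less than $n-h$ in $z$. Suppose that $\|y\|_\infty\le4$, and that $|y(\zeta,\mathbf z')|\ge\frac14$ whenever $F(\zeta)=0$ and $\mathbf z'\in\mathbb T^{d-1}$.*

*Let $X$ be a polynomial of degree less than $n$ in $z$ with $\||X|^2-|F|^2y\|_\infty\le\delta$, where $n\delta$ is below a sufficiently small constant. Then there is a polynomial $Y$ with*

$$\||Y|^2-y\|_\infty\le Cn\delta$$

*whose degree in $z$ is less than $n-h$ and whose other degrees do not exceed those of $X$.*

*Proof.* Fix $\mathbf z'$ and write $p^*(z)=\overline{p(1/\bar z)}$. On the annulus $\beta^{1/h}\le|z|\le\beta^{-1/h}$, Bernstein's inequalities give

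$$|p|\le\beta^{-2}\|p\|_\infty,\qquad|zp'|\le n\beta^{-2}\|p\|_\infty\tag{5.2}$$

for Laurent polynomials of degree at most $n$. Every zero of $FF^*$ lies in this annulus and satisfies $|z(FF^*)'|=h(1-\beta^2)$.

Apply (5.2) to $XX^*-FF^*y$ at a zero $\zeta$ of $F$. This gives $|XX^*(\zeta)|\le C\delta$ and $|\zeta(XX^*)'(\zeta)|\ge cn$. Since $\|X\|_\infty\le3$, the second bound and (5.2) imply $|X(\zeta)|+|X^*(\zeta)|\ge c$.

Thus one of $|X(\zeta,\mathbf z')|$ and $|X(1/\bar\zeta,\mathbf z')|$ is at most $C\delta$, and the other is at least $c/2$. Because $\mathbb T^{d-1}$ is connected, the small value occurs at the same point $\tilde\zeta\in\{\zeta,1/\bar\zeta\}$ for every $\mathbf z'$.

Let $\tilde F(z)$ have the $h$ zeros $\tilde\zeta$, normalized so that $\tilde F\tilde F^*=FF^*$. Differentiating this identity and using (5.2) gives $|\tilde F'(\tilde\zeta)|\ge cn$. Divide $X$ by $\tilde F$ in the variable $z$, with quotient $Y$. By Lagrange interpolation,

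$$X-\tilde FY=\sum_{\tilde\zeta}X(\tilde\zeta,\mathbf z')\frac{\tilde F(z)}{\tilde F'(\tilde\zeta)(z-\tilde\zeta)}.$$

On the circle $|z-\tilde\zeta|\ge c/n$, so this remainder is $O(n\delta)$. Since $|\tilde F|=|F|\ge\frac78$ there, the claim follows. ∎

### 5.4 Rigidity of the Factors

Let $\mathcal B$ be the set of entire functions on $\mathbb C^2$ with

$$|f(\mathbf t)|\le2e^{20D'(|\operatorname{Im}t_1|+|\operatorname{Im}t_2|)},$$

under locally uniform convergence. Let $\mathcal C$ be the set of multisets of $D'$ points in the closed unit disc. The distance between two multisets is the least possible maximum displacement in a matching. Both spaces are compact and metrizable. A *re-signing* of a multiset negates some of its entries.

Let $\mathcal E$ be the set of triples $(f,\phi,\mathbf c)\in\mathcal B\times(\mathbb R/2\pi\mathbb Z)^2\times\mathcal C$ such that $\pi_{\mathbf c}(\cdot+\phi)$ divides $f$ as an entire function and

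$$|f(\mathbf t)|=|\pi_{\mathbf c}(\mathbf t+\phi)|\quad\text{on }\mathbb R^2.\tag{5.3}$$

**Lemma 5.4.** *If a triple satisfies (5.3), some re-signing of $\mathbf c$ puts it in $\mathcal E$. The set $\mathcal E$ is compact, and on it $\mathbf c$ is a uniformly continuous function of $(f,\phi)$.*

*Proof.* We first show that $Z_c=\{\pi_c=0\}$ is irreducible for $c\ne0$. After a real translation its equation is $\cos t_1+\cos t_2=\mu$ with $\mu=j/|c|$. Since $\mu$ is not real, the gradient does not vanish on it.

The map $\xi=\cos t_1$ is a covering over $\mathbb C\setminus\{\pm1,\mu\pm1\}$, with fiber $\cos^{-1}(\xi)\times\cos^{-1}(\mu-\xi)$. Base loops at $\mu/2$. Loops in $\operatorname{Im}\xi<\operatorname{Im}\mu$ act transitively on the first factor and trivially on the second. Loops in $\operatorname{Im}\xi>0$ do the reverse. So $Z_c$ is smooth and connected, hence irreducible.

These curves are distinct. Indeed, $\pi_c=0$ is a quadratic equation in $e^{jt_1}$ whose roots sum to $-e^{jt_2}-(\bar c/c)e^{-jt_2}+2j/c$, and this function determines $c$.

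Now assume (5.3), and translate so that $\phi=0$. With $f^*(\mathbf t)=\overline{f(\bar{\mathbf t})}$, we have

$$ff^*=\prod_{c\in\mathbf c}\pi_c\pi_{-c}\quad\text{on }\mathbb C^2.$$

Let $o(c)$ be the order of $f$ along $Z_c$. Conjugation exchanges $Z_c$ and $Z_{-c}$, so $o(c)+o(-c)$ is the number of entries of $\mathbf c$ equal to $\pm c$. Re-sign $\mathbf c$ so that each $c\ne0$ occurs $o(c)$ times. Then $\pi_{\mathbf c}$ divides $f$. Conversely, divisibility and (5.3) force these multiplicities. On $\mathcal E$, the pair $(f,\phi)$ therefore determines $\mathbf c$.

Condition (5.3) passes to limits. So does divisibility, since the limiting divisor is not identically zero and the maximum principle bounds the quotients locally. Hence $\mathcal E$ is compact. A function with compact graph is uniformly continuous. ∎

### 5.5 Reading Off an Assignment

*Proof of Theorem 2.3(2).* Suppose $R(\mathbf x)<N^{-2}$. We show that balanced signs exist.

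**Reducing the degree.** On the grid $|X|\le3$, so $\||X|^2-|F|^2y_1\|=O(N^{-2})$. This trigonometric polynomial has frequencies $|\mathbf l|<\mathbf n$, so its supremum is $O(N^{-3/2})$.

Apply Lemma 5.3 to each nontrivial $F_i$ in turn. Its hypotheses follow from (5.2), $\|y_1-1\|_\infty\le\beta^2/2$ and $\frac78\le|F_i|\le\frac98$. Since $n_{d-1}n_d\le N$, we obtain a polynomial $Y$ with

$$\deg_{z_i}Y<4k_i+2\quad(i=d-1,d),\qquad\||Y|^2-y_0\|_\infty=O(N^{-1/2}).$$

**Choosing signs locally.** Viewing $Y$ as a function of the angles, put

$$f_\theta(\mathbf t)=Y(\theta_1,\dots,\theta_{d-2},\ \theta_{d-1}+t_1/\nu_{d-1},\ \theta_d+t_2/\nu_d).$$

For large $N$, the degree bounds give $f_\theta\in\mathcal B$. A real displacement $\mathbf t$ changes $u$ by $O(|\mathbf t|/\Lambda)$. By (5.1),

$$|f_\theta(\mathbf t)|^2-|\pi_{\mathbf c_{\mathbf 1}(u)}(\mathbf t+\mathbf t(\theta))|^2\longrightarrow0$$

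uniformly in $\theta$ and locally uniformly in $\mathbf t\in\mathbb R^2$. Every limit point of the triples $(f_\theta,\mathbf t(\theta),\mathbf c_{\mathbf 1}(u))$ as $N\to\infty$ thus satisfies (5.3).

By compactness and Lemma 5.4, we can choose a re-signing $\mathbf c(u)$ of $\mathbf c_{\mathbf 1}(u)$ at each point so that $(f_\theta,\mathbf t(\theta),\mathbf c(u))$ is within $o(1)$ of $\mathcal E$, uniformly. The first two entries depend continuously on $\theta$. The uniform continuity in Lemma 5.4 then gives, for large $N$ and every $u$,

$$\limsup_{u'\to u}\operatorname{dist}(\mathbf c(u'),\mathbf c(u))<\eta/4.\tag{5.4}$$

**Following an edge.** Take an edge $pp'$ of $\Gamma$ that is not contained in the middle layer, with $\iota(p)=1$ and $\iota(p')=j$. Along it, the wires on its side have values

$$c_\gamma=\eta\big[(1-\lambda)a_\gamma(p)+j\lambda a_\gamma(p')\big],$$

where $\lambda$ rises continuously from $0$ to $1$.

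Where $\lambda\le\frac12$, the real parts of $\mathbf c(u)$ divided by $\eta(1-\lambda)$ form a multiset of integers. By (5.4) this multiset is locally constant, hence constant. The same holds for the imaginary parts divided by $\eta\lambda$ where $\lambda\ge\frac12$. Consequently, any signs that produce $\mathbf c(u)$ at $\lambda=\frac12$ also produce both $\mathbf c(p)$ and $\mathbf c(p')$.

**Assembling the signs.** Off the middle layer, the nonzero labels at a point are distinct positive integers. There $\mathbf c(p)$ determines the sign of every wire through $p$. By the previous step, this sign is constant on the connected set $\Omega_\gamma$. Call it $s_\gamma$.

Apply the previous step to the two vertical edges at a terminal $p$. The nonzero entries of $\mathbf c(p)$ equal $\{\eta\iota(p)s_\gamma a_\gamma(p)\}$ both for the lower wires and for the upper wires. The signs are balanced, so the formula is satisfiable. ∎

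## 6. Conclusions

The worst-case value of a bright reference depends on where it sits. Near a corner it permits nearly linear time at fixed accuracy. Near a one-dimensional edge of the support it permits quasi-polynomial time. In general the cost is exponential in the smallest cross-section of the overlap between the image and its twin, and under ETH no fixed increase in brightness changes that exponent.

Our constants and logarithmic powers are large, and we report no numerical experiments: the algorithm is meant to locate the exponent. We do not know whether (PR) can be solved in time polynomial in $M/\epsilon$ when $\kappa$ is bounded, or whether $C_0$ can be taken arbitrarily close to $1$ within the bound of Theorem 2.1.
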